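# Reasoning on Schemata with Depth and Key Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenim and Peltier showed that decidability carries over from a base logic to inductively defined schemata of formulae, provided that no base atom relates two different nodes of the underlying structure. We study how far this restriction can be lifted, for schemata over one sort of free trees that may also compare the depth of a tree with the depths of its arguments. The transfer theorem survives when trees carry an uninterpreted key that is compared either by a dense linear order or by $k$ nested equivalence relations. Over a propositional base, satisfiability is complete for the fast-growing class $\mathbf F_{\omega^{\omega^\omega}}$ in the first case. In the second it is complete for $\mathbf F_{\Omega_{k+1}}$, where $\Omega_{k+1}$ is a tower of $k+1$ copies of $\omega$. With two independent equivalence relations it is undecidable. These lower bounds already hold on perfect binary trees. We also construct unsatisfiable schemata of the original language, with no comparisons at all, on which every complete run of the original tableau procedure has Ackermannian size.

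## 1 Introduction

We consider schemata of formulae defined by induction on trees. Here are two familiar definitions, in which $x$ stands for the tree $\mathsf c(l,r)$ and $\delta$ assigns a key to every tree:

$$\mathit{Sort}_{\mathsf c(l,r)}\to \mathit{Sort}_l\wedge \mathit{Sort}_r\wedge \delta(l)\le\delta(x)\wedge\delta(r)\le\delta(x),$$

$$\mathit{Perf}_{\mathsf c(l,r)}\to \mathit{Perf}_l\wedge \mathit{Perf}_r\wedge \mathit{depth}(l)\simeq \mathit{depth}(r).$$

The first describes heaps. The second describes perfect trees, such as the shape of a multiplexer with $2^n$ inputs.

Echenim and Peltier [9] reduce the satisfiability of a schema to that of a finite disjunction of base formulae. Neither definition belongs to their language, whose base atoms contain at most one parameter. They single out sortedness as a property beyond its reach. Depth is used inside their tableau procedure, which unfolds trees level by level, but cannot occur in its input. They remark that the disjunction may be exponential, and give no complexity bound.

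We add depth comparisons to the language and determine the exact cost of adding key comparisons as well. Let $\Omega_1=\omega$ and $\Omega_{k+1}=\omega^{\Omega_k}$. For propositional schemata over one sort of free trees, we obtain the following.

| Allowed in addition to depth comparisons | Satisfiability |
|---|---|
| nothing | $\mathbf F_\omega$-complete (Ackermannian) |
| equality of keys | $\mathbf F_{\omega^\omega}$-complete |
| order of keys | $\mathbf F_{\omega^{\omega^\omega}}$-complete |
| $k$ nested equivalences on keys | $\mathbf F_{\Omega_{k+1}}$-complete |
| two independent equivalences on keys | undecidable |

In the decidable cases, the reduction to base formulae works for an arbitrary base theory that does not mention the key. The table also classifies all extensions by a finite family of equations $u(s)\simeq u(t)$, where $u$ is built from uninterpreted unary symbols. In the presence of depth comparisons, such an extension is decidable exactly when the terms $u$ form a chain for the subterm order.

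The hardness comes from *sharing*: two occurrences of a tree have the same key and satisfy the same predicates. In a perfect tree, this makes the distinct subtrees of a given depth behave like the tokens of a net, although the language has no means of counting them.

Finally, the procedure of [9] pays the Ackermannian price even on its own inputs. We give a plainly unsatisfiable schema with six defined symbols for which every completed proof tree has a branch of length at least $t-4$, where $t$ is a tower of $65536$ twos.

### Related Work

Propositional schemata over the natural numbers are studied in [1]. Atoms relating consecutive indices are allowed in [2], under conditions on the theory.

A propositional schema over trees is essentially an automaton running on a maximally shared DAG. Charatonik [6] proved that emptiness of these automata is NP-complete. Taking truth assignments as states places satisfiability in NEXPTIME, for a fixed signature and in the absence of all comparisons. Creus and Godoy [7] proved decidability for tree automata with height constraints between brothers. Their runs need not agree on equal subtrees, and there are no keys.

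Our upper bounds adapt the loop detection of [9] and the parallel pumping of Barguñó et al. [4]. They use well-quasi-orders familiar from data nets [13], and the length bounds of [3, 10, 11, 15].

Our lower bounds start from the hardness of Petri data nets [11] and of nested reset counter systems [3], which generalize reset nets [16]. Decker and Thoma [8] related nested counters to hierarchical data, and proved a dichotomy of a similar kind for freeze LTL. Representing counters by paths of pairs of data values is a known source of undecidability for nets (see [12]). Nets are also encoded in perfect trees in [5], for automata in which synchronization of a level is built in. The new step here is to obtain both synchronization and the consumption of tokens from sharing.

The proofs are collected in the Appendix.

## 2 A Logic for Schemata with Comparisons

Let $T$ be the set of ground terms, called *trees*, over a finite set of free constructors of a single sort. Constants have depth $1$, and $\mathit{depth}(f(t_1,\dots,t_j))=1+\max_i \mathit{depth}(t_i)$. We write $\mathit{Sub}(t)$ for the *set* of subterms of $t$.

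A *base formula* $\beta(x)$ has no free variable other than $x$ and no tree term other than $x$. This variable occurs only as an argument of predicates, or of functions whose values are not trees.

The base symbols are interpreted in a class $\mathfrak I$. As in [9], we assume that for every $I\in\mathfrak I$ and $\lambda:T\to T$, the class contains the interpretation $\lambda(I)$ in which base symbols read their tree arguments through $\lambda$. Thus

$$\lambda(I)\models\beta(s)\iff I\models\beta(\lambda(s)).\tag{1}$$

The *base problem* asks whether a Boolean combination of formulae $\beta(A)$ holds for some $I\in\mathfrak I$ and some values in $T$ of the parameters $A$. The base is *propositional* if its formulae are the atoms $P(x)$, with $P$ uninterpreted.

**Definition 1.** A *key structure* $\mathbb K$ is one of the following.

- $\mathbb E_k$, for $k\ge0$, has domain $\mathbb N^k$ and relations $\sim_1,\dots,\sim_k$, where $\sim_i$ is agreement on the first $i$ coordinates.
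- $\mathbb Q$ is the set of rationals with the relation $\le$.
- $\mathbb G$ has domain $\mathbb N^2$ and relations $\mathit{row}$ and $\mathit{col}$, which are agreement on the first and on the second coordinate.

In each case, equality of keys is a Boolean combination of the relations. The structure $\mathbb E_0$ has one element, and corresponds to having no keys.

**Definition 2.** A *$\mathbb K$-schema* consists of a set of constructors, a finite ordered set of *defined symbols* with a distinguished element $d^0$, and one rule

$$d_{f(x_1,\dots,x_j)}\to\phi$$

for each defined symbol $d$ and constructor $f$. Write $x_0$ for $f(x_1,\dots,x_j)$. The formula $\phi$ is a Boolean combination of:

1. base formulae $\beta(x_i)$;
2. defined atoms $d'_{x_i}$, with $d'<d$ if $i=0$;
3. equations $x_i\simeq x_{i'}$;
4. *depth atoms* $\mathit{depth}(x_0)\simeq \mathit{depth}(x_i)+m$, with $i,m\ge1$;
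5. *key atoms* $R(\delta(x_i),\delta(x_{i'}))$, where $R$ is a relation of $\mathbb K$ and $\delta$ is a symbol outside the base language.

Given $I\in\mathfrak I$ and a map $\delta:T\to\mathbb K$, the rules determine the truth value of every $d_t$. A *model* is a triple $(t,I,\delta)$ making $d^0_t$ true. Its depth is that of $t$.

Items 1–3 are available in [9], while items 4 and 5 are new. That paper also allows several sorts, several parameters and certain non-free constructors. We do not treat these features in our upper bounds, and do not need them for our lower bounds.

**Definition 3.** A propositional schema is *perfect* if it satisfies the following conditions.

- Its constructors are two constants $\mathsf a,\mathsf b$ and a binary symbol $\mathsf c$.
- It contains no equation between trees.
- Every rule for $x=\mathsf c(l,r)$ has the conjuncts $\mathit{depth}(x)\simeq \mathit{depth}(l)+1$ and $\mathit{depth}(x)\simeq \mathit{depth}(r)+1$, and no other depth atom. We abbreviate their conjunction to $\mathit{depth}(l)\simeq \mathit{depth}(r)$.
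- Every key atom compares $x$ with $l$ or with $r$.

We use the classes of Schmitz [14]. The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha(p(n))$, where $F_\alpha$ is the fast-growing function of index $\alpha$ and $p$ belongs to the union $\mathscr F_{<\alpha}$ of the lower levels. Hardness refers to reductions in $\mathscr F_{<\alpha}$.

## 3 Simulation of Token Machines

All the lower bounds in the table go through one kind of machine. A *test* $\theta(y,z)$ is a Boolean combination of atoms $R(y,z)$ and $R(z,y)$, possibly $\top$.

**Definition 4.** A *token machine* over $\mathbb K$ has a finite set of *places* and a finite directed graph of states, with an initial and a final state. It stores a *register* $e\in\mathbb K$ and a finite multiset of *tokens* $(p,\kappa)$, where $p$ is a place and $\kappa$ a key. Each edge carries one of four instructions.

- $\mathtt{move}\ \theta$ replaces $e$ by any $e'$ such that $\theta(e',e)$.
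- $\mathtt{put}\ p$ adds a token $(p,e)$.
- $\mathtt{take}\ p$ removes one token $(p,e)$, and blocks if there is none.
- $\mathtt{erase}\ p,\theta$ removes all tokens $(p,\kappa)$ such that $\theta(\kappa,e)$.

The machine *accepts* if it can reach the final state from the initial state, starting with no tokens and an arbitrary register.

By adding a new final state, we may assume that this state differs from the initial one, that it has a loop, and that all edges entering it carry $\mathtt{move}\ \top$.

We associate a perfect schema $S_{\mathcal M}$ with a machine $\mathcal M$. Its *labels* are the edges, the places, and six symbols *init, free, busy, used, ok, acc*. The constant $\mathsf a$ may be labelled by any edge leaving the initial state, and $\mathsf b$ by *init*. The labels allowed for $x=\mathsf c(l,r)$ are given in Figure 1.

| Line | $l$ | $r$ | $x$ | Conditions |
|---|---|---|---|---|
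| 1 | $\eta$ | $\eta$ | $\eta'$ | $\eta'$ leaves the target of $\eta$; $\theta(\delta x,\delta l)$ if $\eta$ is $\mathtt{move}\ \theta$, and $\delta x=\delta l$ otherwise |
| 2 | $\eta$ | $\sigma$ | *busy* or *free* | *busy* exactly when $\eta$ is a $\mathtt{take}$ |
| 3 | $\sigma$ | $\eta$ | $p$ | $\eta$ is $\mathtt{put}\ p$; $\delta x=\delta r$ |
| 4 | $p$ | $\eta$ | $p$ | $\delta x=\delta l$; also $\neg\theta(\delta x,\delta r)$ if $\eta$ is $\mathtt{erase}\ p,\theta$ |
| 5 | $p$ | $\eta$ | *used* | $\eta$ is $\mathtt{take}\ p$; $\delta x=\delta l$ and $\delta x=\delta r$ |
| 6 | *init* | *init* | *ok* | |
| 7 | *ok* | *free* or *used* | *ok* | |
| 8 | *ok* | $\eta$ | *acc* | $\eta$ leaves the final state |

**Fig. 1.** Labelling rules. Here $\eta,\eta'$ are edges, $p$ is a place, and $\sigma\in\{\mathit{init},\mathit{free},\mathit{busy}\}$.

For each label $\ell$ we take a predicate $P_\ell$ and a defined symbol $d^\ell$. Let $\mathit{Only}_\ell(x)$ be $P_\ell(x)\wedge\bigwedge_{\mu\ne\ell}\neg P_\mu(x)$. The rule for $\mathsf c$ is

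$$d^\ell_{\mathsf c(l,r)}\to \mathit{Only}_\ell(x)\wedge \mathit{depth}(l)\simeq \mathit{depth}(r)\wedge\bigvee\big(d^\mu_l\wedge d^\nu_r\wedge\gamma\big).$$

The disjunction ranges over the instances $(\mu,\nu,\ell)$ of the lines of Figure 1, and $\gamma$ is the corresponding condition on keys. For a constant $x$, the body of $d^\ell_x$ is $\mathit{Only}_\ell(x)$ if $\ell$ is allowed for $x$, and $\bot$ otherwise. The distinguished symbol is $d^{\mathit{acc}}$.

Line 1 can label only one tree of each depth. This tree announces the current instruction to its whole level. A token passes to the next level by being paired with it, so a token has at most one successor. Lines 6–8 check that every $\mathtt{take}$ has been paid for by a successor labelled *used*.

*Example 1.* Suppose that the machine must execute $\mathtt{put}\ p$ and then $\mathtt{take}\ p$ twice. The only possible token of depth $2$ is $s=\mathsf c(\mathsf b,\mathsf a)$. Its successor $\mathsf c(s,\mathsf c(\mathsf a,\mathsf a))$ must be labelled *used*, and nothing remains for the second $\mathtt{take}$. If labels were attached to positions, one occurrence of this successor could be labelled *used* and another one $p$, and the simulation would be wrong.

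**Proposition 1.** *A token machine $\mathcal M$ accepts iff $S_{\mathcal M}$ is satisfiable.*

## 4 Properties of the Logic and of the Proof Procedure

We begin with the positive result.

**Theorem 1.** *Let $\mathbb K$ be $\mathbb Q$ or $\mathbb E_k$, where $k$ may be part of the input. From a $\mathbb K$-schema one can compute an equisatisfiable instance of the base problem. In particular, if the base problem is decidable, then so is satisfiability of $\mathbb K$-schemata.*

The main theorem gives the exact cost of this extension, and shows where it fails.

**Theorem 2.** *Satisfiability of propositional $\mathbb K$-schemata is:*

1. *$\mathbf F_{\Omega_{k+1}}$-complete for $\mathbb K=\mathbb E_k$, for every fixed $k\ge0$;*
2. *$\mathbf F_{\omega^{\omega^\omega}}$-complete for $\mathbb K=\mathbb Q$;*
3. *undecidable for $\mathbb K=\mathbb G$, in which case the unsatisfiable schemata are not recursively enumerable.*

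*The lower bounds hold for perfect schemata.*

**Corollary 1.** *Fix a finite set $\mathcal U$ of terms $f_j(\cdots f_1(x)\cdots)$, with $j\ge1$, built from uninterpreted unary symbols with values in uninterpreted sorts. Consider propositional schemata with depth atoms, in which key atoms are replaced by equations $u(x_i)\simeq u(x_{i'})$ for $u\in\mathcal U$. If $\mathcal U$ is a chain for the subterm order, satisfiability is $\mathbf F_{\Omega_{|\mathcal U|+1}}$-complete. Otherwise it is undecidable.*

The last result concerns the unextended language. Let $\Phi_n$ be the formula $d^1_A$, with the following rules for $1\le i\le n$:

$$d^i_{\mathsf a}\to\bot,\qquad d^i_{\mathsf b}\to\bot,\qquad d^i_{\mathsf c(l,r)}\to(d^1_l\vee\dots\vee d^n_l)\wedge(d^1_r\vee\dots\vee d^n_r).$$

By induction, every defined atom is false, so $\Phi_n$ is unsatisfiable. Ackermann's function is given by $\mathrm{Ack}(0,m)=m+1$ and $\mathrm{Ack}(k+1,m)=\mathrm{Ack}(k,\cdot)^{m+1}(1)$.

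**Theorem 3.** *Let $n\ge2$. In the calculus of [9], every proof tree for $\Phi_n$ whose leaves are all closed or irreducible has a branch with at least $\mathrm{Ack}(n,0)-1$ nodes.*

This gives $65532$ nodes for $n=5$. For $n=6$ it gives the tower mentioned in the Introduction.

## 5 Conclusion

For one sort of free trees, the transfer theorem of [9] extends to depth comparisons, together with either an ordered key or a hierarchy of equivalences. The extension cannot be primitive recursive, and its cost runs through all the classes $\mathbf F_{\Omega_k}$. Two independent equivalences rule out even a complete refutation procedure.

Without depth atoms, the upper bounds of Theorem 2 still apply, but our lower bound proofs do not. We leave open the exact complexity of order comparisons alone, as well as the extension of Theorem 1 to non-free constructors.

## A Proof of Proposition 1

Define trees $C_n$ and $B_n$ of depth $n$ by

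$$C_1=\mathsf a,\quad C_{n+1}=\mathsf c(C_n,C_n),\qquad B_1=\mathsf b,\quad B_{n+1}=\mathsf c(C_n,B_n).$$

**From a model to a run.** Let $(t,I,\delta)$ be a model. Say that $s$ has label $\ell$ if $d^\ell_s$ holds. The conjuncts $\mathit{Only}_\ell$ ensure that a tree has at most one label. Descending from $t$, every subterm has a label, obeys the labelling rules, and has arguments of equal depth. In what follows, all trees are in $\mathit{Sub}(t)$.

By induction on $n$, using lines 1 and 2, a tree of depth $n$ labelled by an edge is $C_n$. Likewise, a tree of depth $n$ labelled *init*, *free* or *busy* is $B_n$.

By line 8, $t=\mathsf c(o,C_N)$, where $o$ is labelled *ok* and $N\ge2$. Let $\eta_n$ be the label of $C_n$, and let $e_n=\delta(C_n)$. By line 1, the edges $\eta_1,\dots,\eta_{N-1}$ form a path from the initial to the final state, and $e_1,\dots,e_N$ are legal successive values of the register.

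We claim that if $n<N$ and $\eta_n$ is a $\mathtt{take}$, then some tree of depth $n+1$ is labelled *used*. Since $\eta_{N-1}$ enters the final state, we have $n\le N-2$. Line 6 only produces a tree of depth $2$. Following left arguments from $o$, we therefore find a tree of depth $n+2$ labelled *ok* by line 7. Its right argument is labelled *free* or *used*. In the first case it would be $B_{n+1}$, which line 2 forces to be *busy*. This proves the claim.

Call a tree a *token tree* if its label is a place. Let $M_n$ be the multiset of pairs (label, key) of the distinct token trees of depth $n$. Then $M_1$ is empty. For $n<N$, a token tree of depth $n+1$ has one of two forms.

- It is $\mathsf c(B_n,C_n)$. Then $\eta_n$ is $\mathtt{put}\ p$, and the tree represents $(p,e_n)$.
- It is $\mathsf c(s,C_n)$ for a token tree $s$ of depth $n$. Then it represents the same token as $s$, and $\eta_n$ does not erase this token.

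If $\eta_n$ is $\mathtt{take}\ p$, the claim and line 5 give a token tree $s_0$ representing $(p,e_n)$ such that $\mathsf c(s_0,C_n)$ is labelled *used*. This successor is therefore not a token tree.

In all cases, $\eta_n$ can be executed on $M_n$ with register $e_n$, and the result contains $M_{n+1}$. Instructions are monotone for multiset inclusion. By induction, the machine can execute $\eta_1,\dots,\eta_{N-1}$, holding a multiset that contains $M_n$ before step $n$. Hence it accepts.

**From a run to a model.** Let $\eta_1,\dots,\eta_{N-1}$ be an accepting run with register values $e_1,\dots,e_N$. Let $\eta_N$ be the loop on the final state. For $n\le N$, give $C_n$ the label $\eta_n$ and the key $e_n$. Label $B_1$ by *init*, and the other $B_n$ according to line 2.

We represent the tokens present before step $n$ by distinct trees of depth $n$. For $n<N$, we pass to the next depth as follows.

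- If a token represented by $s$ survives step $n$, then $\mathsf c(s,C_n)$ receives the label and key of $s$.
- If this token is taken, then $\mathsf c(s,C_n)$ receives the label *used* and the key $e_n$.
- If $\eta_n$ is $\mathtt{put}\ p$, then $\mathsf c(B_n,C_n)$ receives the label $p$ and the key $e_n$.

Let $O_2=\mathsf c(\mathsf b,\mathsf b)$, and $O_{n+1}=\mathsf c(O_n,w_n)$ for $2\le n<N$. Here $w_n$ is the *used* tree of depth $n$ if $\eta_{n-1}$ is a $\mathtt{take}$, and $B_n$ otherwise. Label each $O_n$ by *ok*, and $t=\mathsf c(O_N,C_N)$ by *acc*. Keys that have not been specified are arbitrary.

By induction, the trees introduced at each depth have pairwise different pairs of arguments. No tree therefore receives two labels or two keys. Interpret $P_\ell$ as the set of trees labelled $\ell$. All the labelling rules are respected, so $d^\ell_s$ holds whenever $s$ is labelled $\ell$. In particular $d^{\mathit{acc}}_t$ holds. ∎

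## B Proof of Theorem 1

Let $\mathbb K$ be $\mathbb E_k$ or $\mathbb Q$. Put $\alpha=\Omega_{k+1}$ in the first case and $\alpha=\Omega_3$ in the second.

A *pattern* is a finite set whose elements each have a colour and a key. We write $W\sqsubseteq W'$ if some injection $\iota:W\to W'$ preserves colours, and preserves the relations between keys and their negations.

The induced map on keys then extends to an automorphism of $\mathbb K$. For $\mathbb Q$, extend it piecewise linearly. For $\mathbb E_k$, it induces after each prefix a finite partial injection on the next coordinate, and we extend each of these to a permutation of $\mathbb N$.

A sequence $V_1,V_2,\dots$ of patterns is *bad* if there are no $i<j$ with $V_i\sqsubseteq V_j$. For $n\ge2$, it is *$n$-controlled* if it uses at most $n$ colours and $|V_j|\le n^j$ for all $j$.

**Lemma 1** (known length bounds)**.** *The length of $n$-controlled bad sequences is at most $F_\alpha(p(n))$, for some $p\in\mathscr F_{<\alpha}$ depending only on $\mathbb K$. A bound can be computed from $n$ and $\mathbb K$.*

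*Proof.* A pattern over $\mathbb E_k$ determines an unordered rooted tree of height at most $k+1$. Its nodes at level $i\le k$ are the $\sim_i$-classes that occur, and its leaves are the coloured elements. A pattern over $\mathbb Q$ determines a word over $\mathbb N^n$, which lists the keys in increasing order and counts the elements of each colour at each key.

An injective embedding of such trees preserving roots, edges and colours yields $\sqsubseteq$. So does a Higman embedding of such words. In both cases, sizes are controlled by the iterates of a fixed polynomial.

The stated bound is then the length function theorem for labelled trees of height $k+1$ [3, Section 4], or for words over $\mathbb N^n$ [11, 15]. For $k=0$ see also [10]. A primitive recursive control function does not change the level $\alpha$ [14, Corollary 4.3].

For the last assertion, there are finitely many patterns of each size up to isomorphism. By König's lemma, enumerating the controlled bad sequences terminates. ∎

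Fix a schema $S$, and let $m\ge1$ bound the constants in its depth atoms. Let $(t,I,\delta)$ be a model of depth $H$. The *type* of a tree is the set of defined symbols and base formulae of $S$ that hold for it.

For $1\le n\le H$, let $U_n$ be the set of subterms of $t$ of depth greater than $n$. Let $W_n$ be the set of trees of depth at most $n$ that are equal to $t$ or are arguments of a member of $U_n$. We make $W_n$ a pattern by giving $s$ the key $\delta(s)$ and the colour

$$\big(\text{type of }s,\ \min(n-\mathit{depth}(s),\,m)\big).$$

**Lemma 2.** *If $n'<n$ and $W_n\sqsubseteq W_{n'}$, then $S$ has a model of depth $H-(n-n')$.*

*Proof.* Let $\iota$ be the injection, and let $\pi$ be an automorphism with $\pi(\delta(s))=\delta(\iota s)$ for $s\in W_n$. The arguments of a member of $U_n$ lie in $U_n\cup W_n$. We can thus extend $\iota$ to $U_n$ by

$$\iota f(s_1,\dots,s_j)=f(\iota s_1,\dots,\iota s_j).$$

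For all $u\in U_n\cup W_n$ of depth at least $n$, we have

$$\mathit{depth}(\iota u)-n'=\mathit{depth}(u)-n.\tag{2}$$

For $u\in W_n$, this follows from the preservation of colours. For $u\in U_n$, it follows by induction: a deepest argument of $u$ has depth at least $n$, while arguments of depth less than $n$ are sent to depth at most $n'$.

The trees in $\iota(U_n)$ therefore have depth greater than $n'$, and those in $\iota(W_n)$ have depth at most $n'$. Since constructors are free, a further induction shows that $\iota$ is injective on $U_n\cup W_n$.

For $u\in U_n$, put $\lambda(\iota u)=u$ and $\delta'(\iota u)=\pi(\delta(u))$. On all other trees, let $\lambda$ be the identity and let $\delta'=\delta$. By (1), trees of depth at most $n'$ have the same type under $(\lambda(I),\delta')$ as under $(I,\delta)$.

We show that the new type of $\iota u$ is the old type of $u$, for every $u\in U_n\cup W_n$. For $u\in W_n$, this follows from the last observation. For $u\in U_n$, base formulae are preserved by (1). For defined symbols, we argue by induction on the depth of $u$ and then on the order of the symbols, and examine the atoms in the rule for $u$.

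- Base formulae and defined atoms are preserved, by the cases already treated and the induction hypothesis.
- Equations are preserved because $\iota$ is injective.
- Key atoms are preserved because $\delta'(\iota s)=\pi(\delta(s))$ throughout $U_n\cup W_n$.
- Depth atoms concerning an argument in $U_n$ are preserved by (2).
- For an argument $s\in W_n$, write
$$\mathit{depth}(u)-\mathit{depth}(s)=(\mathit{depth}(u)-n)+(n-\mathit{depth}(s)).$$
The first summand is positive and equals $\mathit{depth}(\iota u)-n'$. The second either equals $n'-\mathit{depth}(\iota s)$, or both of these numbers are at least $m$. In the latter case, all depth atoms concerning this argument are false on both sides.

Thus $(\iota t,\lambda(I),\delta')$ is a model, and (2) gives its depth. ∎

### Main proof

Let $a\ge2$ bound the arities. Every subterm of depth $n$ belongs to $W_n$, so every member of $W_{n-1}$ is a member of $W_n$ or an argument of one. Hence $|W_H|=1$ and $|W_{n-1}|\le a|W_n|$.

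If the model has minimal depth, then $W_H,\dots,W_1$ is bad by Lemma 2. The number of colours is at most exponential in the size of $S$. Lemma 1 therefore gives a computable bound $H_S$ on the minimal depth of a model.

Enumerate the trees $t$ of depth at most $H_S$, together with the assignments of keys to $\mathit{Sub}(t)$ up to isomorphism. For each of them, unfold $d^0_t$ completely and evaluate the equations, depth atoms and key atoms. Then replace each $\beta(s)$ by $\beta(A_s)$, where $A_s$ is a parameter. Let $\Psi$ be the disjunction of the resulting formulae.

If $S$ is satisfiable, then so is $\Psi$, with $A_s$ interpreted as $s$. Conversely, suppose that a disjunct holds in $I$ when each $A_s$ has the value $v_s$. Choose $\lambda$ with $\lambda(s)=v_s$. By (1), the tree and the keys of this disjunct, together with $\lambda(I)$, give a model of $S$. ∎

## C Proof of Theorem 2

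We first prove lower bounds for token machines.

**Lemma 3.** *Acceptance of token machines over $\mathbb Q$ is $\mathbf F_{\omega^{\omega^\omega}}$-hard.*

*Proof.* A marking of a *Petri data net* is a finite multiset of pairs (place, rational). A transition is a sequence $(u_1,v_1),\dots,(u_j,v_j)$ of pairs of multisets of places. It fires by choosing $\kappa_1<\dots<\kappa_j$ and replacing, for each $i$, the tokens $u_i\times\{\kappa_i\}$ by $v_i\times\{\kappa_i\}$.

Coverability asks whether a given marking can reach one that contains a given target, up to an order-preserving renaming. This problem is $\mathbf F_{\omega^{\omega^\omega}}$-hard [11].

The machine has a central state, with a cycle through it for each transition. The cycle starts with $\mathtt{move}\ \top$. For $i=1,\dots,j$, it takes the places of $u_i$ and puts those of $v_i$, moving to a strictly larger key between consecutive values of $i$. Its complete executions are exactly the firings of the transition.

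A path of the same form with all $u_i$ empty creates the initial marking, up to an automorphism. A path with all $v_i$ empty consumes the target and leads to the final state. ∎

**Lemma 4.** *Acceptance of token machines over $\mathbb E_k$ is $\mathbf F_{\Omega_{k+1}}$-hard.*

*Proof.* The configurations of a *nested reset counter system of order $k+1$* are finite unordered rooted trees of height at most $k+1$, labelled from a finite set. A transition selects a path $v_0,\dots,v_i$ from the root, with prescribed labels $p_0,\dots,p_i$. It then performs one of three operations.

- *Extension:* relabel the path by $q_0,\dots,q_i$, and attach to $v_i$ a new path labelled $q_{i+1},\dots,q_j$, where $i\le j\le k+1$.
- *Deletion:* relabel $v_0,\dots,v_j$ by $q_0,\dots,q_j$, where $j<i$, and delete the subtree at $v_{j+1}$.
- *Reset:* relabel the path by $q_0,\dots,q_i$, where $i\le k$, and delete the subtrees at all children of $v_i$ that have a prescribed label $p$.

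Write $D\le D'$ if $D$ is obtained from $D'$ by deleting subtrees. Transitions are monotone for this order, since the same path can be selected in the larger configuration. Deciding whether a given configuration can reach one above a given target is $\mathbf F_{\Omega_{k+1}}$-hard [3, Theorem 2].

We may assume that the initial and target configurations are single nodes, labelled $q_{\rm in}$ and $q_{\rm fin}$. To see this, use fresh root labels as a program counter. The initial configuration is built from the top down with a fresh label for each node, and is then relabelled from the bottom up. The target is recognized by marking its nodes with fresh labels, one at a time, from the top down.

*Encoding.* The places are the pairs $(h,q)$, where $0\le h\le k+1$ and $q$ is a label. A token in this place has *rank* $h$. Its *address* consists of the first $\min(h,k)$ coordinates of its key. Between simulated transitions, there will be exactly one token of rank $0$, and tokens of the same rank $h\le k$ will have distinct addresses.

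The *parent* of a token of rank $h\ge1$ is the token of rank $h-1$ whose address is a prefix of its key, if there is one. A multiset $M$ represents the configuration $D(M)$ formed by the token of rank $0$ and its descendants. Other tokens are ignored.

*Simulation.* We read $\sim_{-1}$ and $\sim_0$ as $\top$. The machine begins with $\mathtt{put}\,(0,q_{\rm in})$, simulates any number of transitions, and ends with $\mathtt{move}\ \top$ and $\mathtt{take}\,(0,q_{\rm fin})$.

To simulate a transition, it executes the following for $h=0,\dots,i$:

$$\mathtt{move}\sim_{h-1};\quad \mathtt{take}\,(h,p_h);\quad \mathtt{put}\,(h,q_h).$$

The tokens taken form a path from the root of $D(M)$ with the prescribed labels, and every such path can be chosen. The three operations are treated as follows.

- For a deletion, the $\mathtt{put}$ is omitted when $h>j$. This disconnects the subtree at $v_{j+1}$.
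- For a reset, the machine continues with $\mathtt{erase}\,(i+1,p),\sim_i$. This disconnects exactly the required subtrees.
- For an extension, the machine continues for $h=i+1,\dots,j$. It first executes $\mathtt{move}\sim_{h-1}$. If $h\le k$, it then executes $\mathtt{erase}\,(h',q),\sim_h$ for all $h'\ge h$ and all $q$. Finally, it executes $\mathtt{put}\,(h,q_h)$.

In an extension, the erasures keep addresses distinct and ensure that the new token has no children. In particular, ignored tokens are never reconnected. The only other effect on $D(M)$ is to delete the subtree of an old sibling with the same address, if there is one. If the $h$-th coordinate is chosen fresh, nothing is erased.

Every step of the system can thus be simulated exactly. Conversely, every completed simulation leads from $M$ to some $M'$ such that $D(M')$ lies below a successor of $D(M)$. By monotonicity, the machine accepts iff the target can be covered. ∎

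**Lemma 5.** *Acceptance of token machines over $\mathbb G$ is undecidable.*

*Proof.* We simulate a two-counter machine started with both counters at zero. Each counter has its own places *top*, *lo*, *hi* and *zero*, and is initialized by putting *zero* and *top*.

Every operation on a counter starts with $\mathtt{move}\ \top$ and $\mathtt{take}\ \mathit{top}$, and ends with $\mathtt{put}\ \mathit{top}$. In between, it does the following.

- *Increment:* move within the row; erase all *lo* and *hi* tokens in the current column; put *lo*; move within the column; erase all *lo*, *hi* and *zero* tokens in the current row; put *hi*.
- *Decrement:* move within the row; take *hi*; move within the column; take *lo*.
- *Zero test:* move within the row; take *zero*; put *zero*.

Every run of the counter machine can be simulated by choosing a fresh column and a fresh row at each increment. Nothing is then erased. The value $n$ is represented by distinct rows $x_0,\dots,x_n$ and distinct columns $y_1,\dots,y_n$. There is a *lo* token at each $(x_{i-1},y_i)$ and a *hi* token at each $(x_i,y_i)$. The *zero* token lies in row $x_0$, and the *top* token in row $x_n$.

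Conversely, consider any execution. For each counter, we maintain between operations a function $g$ from the disjoint union of rows and columns to $\mathbb N$, such that:

- $g(y)=g(x)+1$ for every *lo* token at $(x,y)$;
- $g(y)=g(x)$ for every *hi* token at $(x,y)$;
- $g(x)=0$ if row $x$ contains the *zero* token;
- on the row of the unique *top* token, $g$ equals the number of increments minus the number of decrements.

Initially $g=0$. During an increment from row $x$, the first erasure removes all constraints on the chosen column $y$, so we may set $g(y)=g(x)+1$. The second erasure removes all constraints on the chosen row $x'$, so we may then set $g(x')=g(y)$.

The other operations preserve the conditions with the same $g$. A decrement moves *top* to a row where $g$ is smaller by one, so it succeeds only when the counter is positive. A zero test succeeds only when the counter is zero.

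The token machine therefore accepts iff the counter machine halts. ∎

### Main proof

The lower bounds follow from Lemmata 3–5 and Proposition 1, since $S_{\mathcal M}$ is perfect and can be computed in polynomial time.

For the upper bounds, Appendix B shows that a satisfiable schema $S$ has a model of depth at most $F_\alpha(p'(|S|))$, for some $p'\in\mathscr F_{<\alpha}$. Over a propositional base, an exhaustive search takes time elementary in this bound and in $|S|$. This places the problem in $\mathbf F_\alpha$, by [14, Lemma 4.6 and Theorem 5.1].

Over $\mathbb G$, the same search without a depth bound shows that the satisfiable schemata are recursively enumerable. Since the problem is undecidable, the unsatisfiable ones are not. ∎

## D Proof of Corollary 1

In any interpretation, each $u\in\mathcal U$ defines the equivalence relation $u(s)=u(t)$ on $T$.

Suppose that $\mathcal U$ is a chain $u_1,\dots,u_k$, listed from the longest term to the shortest. Each of these relations then refines the previous one. Since $T$ is countable, we can number the classes of each relation. Let the $i$-th coordinate of $\delta(s)$ be the number of the class of $s$ for $u_i$. Then $u_i(s)=u_i(t)$ iff $\delta(s)\sim_i\delta(t)$.

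Conversely, let $\delta:T\to\mathbb N^k$ be given. For every subterm $w\ne x$ of a member of $\mathcal U$, we prescribe the value of $w(s)$. If $w$ has no subterm in $\mathcal U$, this value is $(w,s)$. Otherwise, let $u_i$ be its longest subterm in $\mathcal U$. The value is then $w$ paired with the first $i$ coordinates of $\delta(s)$.

The value of $w(s)$ determines any value prescribed for $f(w(s))$, and different terms $w$ receive different values. These prescriptions therefore extend to an interpretation, which induces the same relations as $\delta$. The problem is thus that of $\mathbb E_k$-schemata.

Now suppose that $u,v\in\mathcal U$ are incomparable. Any interpretation yields a map $\delta:T\to\mathbb N^2$, by numbering the classes for $u$ and for $v$. Conversely, let $\delta=(\delta_1,\delta_2)$ be given. Prescribe the value $(u,\delta_1(s))$ for $u(s)$ and the value $(v,\delta_2(s))$ for $v(s)$. For every proper subterm $w\ne x$ of $u$ or $v$, prescribe $(w,s)$ for $w(s)$.

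These prescriptions are consistent because neither term occurs in the other. The equations for $u$ and $v$ thus express $\mathit{row}$ and $\mathit{col}$. In both cases, Theorem 2 applies. ∎

## E Proof of Theorem 3

The first lemma is a version of the classical lexicographic construction of long bad sequences (see [10]).

**Lemma 6.** *Let $n\ge2$ and $L=\mathrm{Ack}(n,0)-1$. There are vectors $v_1,\dots,v_L\in\mathbb N^n$ such that $v_1=(1,0,\dots,0)$, the coordinates of $v_i$ sum to $i$, and no $i<j$ satisfy $v_i\le v_j$ componentwise.*

*Proof.* Let $G_0(m)=m+2$ and $G_{k+1}(m)=G_k^{m+1}(0)$. Induction on $k$ gives $G_k(0)=2$ and $G_k(m+1)=\mathrm{Ack}(k+1,m)+1$.

For all $k,m\ge0$, we construct a sequence $(w_i)$ in $\mathbb N^k$, indexed by $m\le i\le G_k(m)-2$. It will be strictly decreasing in the lexicographic order, and the coordinates of $w_i$ will sum to at most $i$.

For $k=0$, it consists of the empty vector. For $k+1$, let $b_j=G_k^{m-j}(0)$. For $j=m,\dots,0$ in turn, take the sequence for $(k,b_j)$, prefix $j$ to each vector, and add $j$ to each index. This block occupies the indices from $j+b_j$ to

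$$j+G_k(b_j)-2=(j-1)+b_{j-1}-1.$$

The blocks are therefore consecutive. They start at $m$ and end at $G_{k+1}(m)-2$, as required.

Now take $k=n-1$ and $m=1$. Append to each $w_i$ a coordinate that makes its sum equal to $i$. ∎

### Main proof

We recall the relevant features of the calculus of [9].

- A *layer* is a node irreducible by the rules other than $N$-Explosion and Loop. These two rules apply only to layers.
- $N$-Explosion has a branch in which the depth parameter $N$ is replaced by $\mathrm{succ}(N)$.
- Explosion then expresses each parameter of depth $\mathrm{succ}(N)$ as a constructor applied to fresh parameters. Unfolding replaces its defined atoms by the bodies of their rules.
- Separation and Replacement ensure that a layer contains a disequation between any two different parameters occurring in its defined atoms.
- Loop closes a layer only if some renaming $\rho$ of parameters maps the formulae of an earlier layer, other than equations, into it.

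Choose distinct trees $s_{L,1},\dots,s_{L,L}$ of the same depth. For $1\le j\le i<L$, put

$$s_{i,j}=\mathsf c(s_{i+1,j},\,s_{i+1,j+1}).$$

*Row $i$* consists of the trees $s_{i,j}$. These are $i$ distinct trees of equal depth. Colour them so that, for each $q$, the number of trees of colour $q$ is the $q$-th coordinate of $v_i$.

We select a branch using an auxiliary valuation, in which $d^q$ is true exactly for the trees of colour $q$. This valuation is not a model of the rules. It does, however, make the body of each rule true for every tree in a row $i<L$, because both arguments of such a tree have a colour.

Give $A$ the value $s_{1,1}$, and give $N$ its depth. At a disjunction, follow a true disjunct. At $N$-Explosion, follow the branch $\mathrm{succ}(N)$ and decrease the value of $N$ by one. At Explosion, give the two fresh parameters the arguments of the tree being decomposed.

We claim that, up to the $L$-th layer, all formulae on this branch are true, and that the $i$-th layer satisfies the following conditions.

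(a) Each of its defined atoms concerns a parameter $B$ whose value lies in row $i$, and the layer contains $\mathit{depth}(B)\simeq N$.

(b) For each tree $s$ of colour $q$ in row $i$, it contains an atom $d^q_{B_s}$, where $B_s$ has the value $s$.

These conditions hold for $i=1$. Suppose that they hold for some $i<L$, and that $N$-Explosion is applied. Before the next layer, all parameters in (a) must be exploded and their defined atoms unfolded. The resulting formulae are true, as observed above. The decomposition, equality and depth rules preserve truth along the selected branch.

Every tree in row $i+1$ is an argument of a tree in row $i$, so it receives the defined atom of its colour. No other defined atom is introduced. Its depth is the new value of $N$, so the true alternative for its depth constraint is equality. Replacement only identifies parameters with equal values. This proves (a) and (b) for the next layer, whatever the order in which the rules are applied.

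No closure rule applies to a set of true formulae. It remains to exclude Loop. Suppose that it applies to layer $j\le L$, using an earlier layer $i$ and a renaming $\rho$.

By (a) and (b), for each $s$ in row $i$, the value of $\rho(B_s)$ is a tree in row $j$ with the same colour as $s$. The disequations between the parameters $B_s$ are mapped to true disequations, so these trees are pairwise distinct. Hence $v_i\le v_j$, contradicting Lemma 6.

Finally, $N$ occurs in each of these layers, so none of them is irreducible. The branch therefore reaches its $L$-th layer, and has at least $\mathrm{Ack}(n,0)-1$ nodes. ∎
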